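# A SHORT PROOF OF THE ERROR BOUND FOR BAYESIAN QUADRATURE WITH HILBERT SPACE GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hilbert space Gaussian process (HSGP) approximations reduce Bayesian quadrature with a Matérn kernel to a finite linear system in a sine basis. A recent theorem bounds the resulting mean-squared integration error explicitly in all tuning parameters, for Sobolev integrands whose smoothness need not match that of the kernel. Its proof uses five lemmas and imports two sampling inequalities. We give a short proof of the full theorem that imports neither. One estimate for the nearest-neighbor step function yields both inequalities, one estimate for sine sums yields both norm comparisons, and one least-squares inequality yields both the bias and the variance. Beyond elementary Fourier analysis, the only input is the Sobolev extension theorem. Integer and fractional smoothness are treated together. The argument also removes the upper limits on the number of features from the original rate statements.

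## 1 INTRODUCTION

Many problems in statistics and scientific computing require an integral $I(f)=\int_\Omega f\,\mathrm dP$ of a function that can be evaluated only a few times. Bayesian quadrature (BQ) estimates it by integrating a Gaussian process fit to the data (O'Hagan, 1991). The HSGP approximation lowers the cost of this fit by keeping finitely many Laplacian eigenfunctions on a box around $\Omega$ (Solin & Särkkä, 2020). Theorem 1 of Anonymous (2026) bounds the error of the resulting rule in terms of the number of features, the lengthscale, the regularization, the fill distance, and the noise level. Zhu & Li (2026) obtain bounds of this type for more general operators, using interior elliptic regularity. Sanz-Alonso (2026) gives lengthscale-explicit bounds for Matérn regression on the torus.

Such results depend on comparing the $L^2$ norm of a function with the norm of its samples, up to a Sobolev remainder. These sampling inequalities have a long history (Madych & Potter, 1985; Utreras, 1988; Wendland & Rieger, 2005; Arcangéli & Torrens, 2014). On a Lipschitz domain, the usual proof covers the domain by small pieces and combines polynomial reproduction with a Bramble–Hilbert estimate on each piece (Narcowich et al., 2005). Passing from a sampling inequality to least-squares and quadrature errors is elementary, as Gröchenig (2020) emphasizes. Rough targets are commonly handled through a band-limited approximant (Narcowich et al., 2006).

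The theory of irregular sampling offers another route. There, a band-limited function is compared with a step function built from its samples, and the difference is controlled by local oscillation (Feichtinger & Gröchenig, 1992; Gröchenig, 1992). Related arguments for functions that are not band-limited absorb a small multiple of the norm being estimated (Pesenson, 2004; Jaming & Malinnikova, 2015; Jaming & Negreira, 2017). We borrow both ideas. Our estimate for sine sums is a weighted dual form of the classical inequality of Plancherel & Pólya (1937).

The proof in Appendix B of Anonymous (2026) cites one sampling inequality from Arcangéli & Torrens (2014) and its converse from Wang & Jing (2022). It compares Sobolev norms with sine coefficients by two separate calculations, each of which needs singular double integrals at fractional orders. We keep its idea of approximating $f$ by a truncated sine series of a cut-off extension, and replace the supporting analysis. This paper makes three contributions.

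- **Both sampling inequalities from one estimate.** Replacing $u$ by its nearest-neighbor step function changes it in $L^2(\Omega)$ by at most $\frac12\|u\|_{L^2(\Omega)}+Ch^t\|u\|_{H^t(\Omega)}$, where $h$ is the fill distance. We prove this by sliding a smooth window over the function and applying Plancherel's theorem in the position of the window. No polynomial reproduction or covering argument is needed.
- **Both norm comparisons from the same device.** The sliding window bounds a cut-off sine sum in $H^t$ for every real $t$. Positive orders give one comparison, and negative orders give the other by duality.
- **The full theorem with a free truncation level.** Two substitutions in one least-squares inequality finish the proof. The bound holds for every $n\ge2$ and every truncation level up to the feature cutoff, so surplus features do not harm the rate.

## 2 BAYESIAN QUADRATURE WITH HSGP

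### 2.1 FINITE-FEATURE ESTIMATOR

The data are $Y_i=f(x_i)+\epsilon_i$ at distinct points $X=\{x_1,\dots,x_n\}\subset\Omega$. Put $Y=(Y_1,\dots,Y_n)^\top$ and $u(X)=(u(x_1),\dots,u(x_n))^\top$, and write $|\cdot|$ for the Euclidean norm. On the box $D_L=(-L,L)^d\supset\Omega$, the functions
$$
\phi_j(x)=L^{-d/2}\prod_{a=1}^d\sin\frac{\pi j_a(x_a+L)}{2L},\qquad j\in\{1,2,\dots\}^d,
$$
form an orthonormal basis of $L^2(D_L)$. Their frequencies are $\omega_j=\pi j/(2L)$. The unit-variance Matérn kernel with smoothness $\nu>0$ and lengthscale $\ell>0$ assigns them the spectral weights
$$
w_j=c_{\nu,d}\,\ell^{-2\nu}\Big(\frac{2\nu}{\ell^2}+|\omega_j|^2\Big)^{-\tau},\qquad \tau=\nu+\frac d2, \tag{1}
$$
where $c_{\nu,d}=2^d\pi^{d/2}(2\nu)^\nu\Gamma(\tau)/\Gamma(\nu)$.

Keep the $m=b^d$ indices $j\in\{1,\dots,b\}^d$, and set $\Phi=[\phi_j(x_i)]_{i,j}$, $W=\operatorname{diag}(w_j)$, and $\mu=(I(\phi_j))_j$. For a normalized regularization $\lambda>0$, the HSGP-BQ estimator is
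$$
\widehat I_m(f)=\beta^\top Y,\qquad \beta=\Phi\,(\lambda W^{-1}+\Phi^\top\Phi)^{-1}\mu. \tag{2}
$$
The parameters $\ell,\lambda,b$ may depend on $n$. We omit that subscript.

### 2.2 SOBOLEV SPACES

Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and let $\widehat U$ be the unitary Fourier transform of $U$. For $t\in\mathbb R$, the space $H^t=H^t(\mathbb R^d)$ has norm $\|U\|_{H^t}=\|\langle\cdot\rangle^t\widehat U\|_{L^2}$. For $t>d/2$, Fourier inversion and Cauchy–Schwarz give the embedding $\sup|U|\le C\|U\|_{H^t}$, and we always take continuous representatives.

For $t\ge0$, the space $H^t(\Omega)$ consists of restrictions to $\Omega$, normed by the infimum over all extensions. In particular $H^0(\Omega)=L^2(\Omega)$. On a Lipschitz domain this is the usual Sobolev–Slobodeckij space, with an equivalent norm (McLean, 2000, Chapter 3). We use the following classical result.

**Extension theorem** (Stein, 1970, Chapter VI; for all real orders, Rychkov, 1999). *For every bounded Lipschitz domain $\Omega$ there is a single linear operator $E$ such that $(Eu)|_\Omega=u$ and $\|Eu\|_{H^t}\le C(\Omega,t)\|u\|_{H^t(\Omega)}$ for all $t\ge0$ and $u\in H^t(\Omega)$.*

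## 3 ERROR ANALYSIS

The hypotheses are those of Anonymous (2026).

**Assumption 1** *The set $\Omega\subset(-B,B)^d$ is a Lipschitz domain with the interior cone property, $L\ge B+1$, and the probability measure $P$ is given by $\mathrm dP=p\,\mathrm dx$ with $p\in L^2(\Omega)$.*

**Assumption 2** *The function $f$ belongs to $H^s(\Omega)$, where $s>d/2$.*

**Assumption 3** *The $\epsilon_i$ are independent and centered, with variances at most $\sigma_\epsilon^2\in[0,\infty)$.*

**Assumption 4** *The design is fixed. Its fill distance $h=\sup_{x\in\Omega}\min_i|x-x_i|$ and separation radius $q=\frac12\min_{i\ne k}|x_i-x_k|$ satisfy $h\le\rho q$, with $\rho$ independent of $n$.*

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\Omega,d,s,\nu,\|p\|_{L^2(\Omega)},\rho$, and on the order $t$ when one appears. They do not depend on $f,n,\ell,\lambda,b,L,\sigma_\epsilon$, or on the level $r$ below.

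The quantity to be bounded is
$$
\mathcal R_n=\sup_{\|f\|_{H^s(\Omega)}\le1}\mathbb E_\epsilon\Big[\big(I(f)-\widehat I_m(f)\big)^2\,\Big|\,X\Big].
$$

**Theorem 1 (HSGP-BQ error bound)** *Let Assumptions 1–4 hold, and put $a_+=\max\{a,0\}$,*
$$
A_\ell=\ell^{\nu}\max\{1,2\nu/\ell^2\}^{\tau/2},\qquad B_\ell=\ell^{-\nu}\max\{1,\ell^2/(2\nu)\}^{\tau/2}.
$$
*For all $n\ge2$, $\ell>0$, $\lambda>0$, $b\ge1$, and $0<r\le b/L$,*
$$
\begin{aligned}
\mathcal R_n\lesssim{}&\Big\{A_\ell\big(h^\tau B_\ell+h^{d/2}\lambda^{1/2}\big)\,r^{(\tau-s)_+}+\big(\lambda^{-1/2}B_\ell h^\nu+1\big)\big(h^s+r^{-s}\big)\Big\}^2\\
&+\sigma_\epsilon^2\big(\lambda^{-1/2}B_\ell h^\tau+h^{d/2}\big)^2 .
\end{aligned} \tag{3}
$$

The choice $r=b/L$ gives Theorem 1 of Anonymous (2026), which is stated for $b>L$ and large $n$. Appendix A contains the whole proof. A smaller $r$ is better when the features resolve finer scales than the design does.

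**Corollary 1 (Rates for every feature budget)** *Under Assumptions 1–4, fix $\ell$ and $L$ and take $\lambda\asymp h^{2\nu}$. Then, with a constant that may also depend on these choices, every $m=b^d$ satisfies*
$$
\mathcal R_n\lesssim n^{-2\min\{s,\tau\}/d}+m^{-2s/d}+\sigma_\epsilon^2n^{-1}.
$$

Appendix B gives the proof. Thus $m\gtrsim n^{\min\{s,\tau\}/s}$ suffices for the noiseless rate, and $m\gtrsim n^{d/(2s)}$ suffices for the rate $n^{-1}$ under noise. When $s<\tau$, Corollary 1 of Anonymous (2026) also asks for $m\lesssim n$ and $m\lesssim n^{\nu/(\tau-s)}$, respectively. Both conditions can be dropped.

## 4 DISCUSSION

The table shows what replaces each part of the original proof.

| Task | Anonymous (2026), Appendix B | This paper |
|---|---|---|
| Bound the $L^2$ norm by samples | Cited from Arcangéli & Torrens (2014) | Proved in Lemma 1 |
| Bound samples by the $L^2$ norm | Cited from Wang & Jing (2022) | The same estimate |
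| Bound the Sobolev norm by sine coefficients | Lemma 6, with integer and fractional parts | Proved in Lemma 2, for all orders at once |
| Bound sine coefficients by the Sobolev norm | Lemmas 4 and 5, and a cited multiplier theorem | The same estimate, at negative order |
| Bound the weights and the bias | Lemmas 2 and 3, and a three-term splitting | Two substitutions in (9) |

In one respect we ask more of a standard tool. The original proof invokes an extension operator only on $H^s$, whereas Lemma 1 uses that Stein's operator is bounded on $L^2$ and $H^t$ simultaneously. This is what lets the absorption argument work up to the boundary.

The two sampling inequalities are known results, and we claim only their short joint derivation. The cited versions are more general in other ways, for example in allowing seminorms and other $L^p$ norms, but Theorem 1 does not need this. We do not treat the feature lower bounds of Anonymous (2026), or the other operators and random designs of Zhu & Li (2026).

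## REFERENCES

Anonymous. Sequential Bayesian quadrature with Hilbert space Gaussian processes. Submission to ICLR 2027, under double-blind review, 2026.

Rémi Arcangéli and Juan José Torrens. Sampling inequalities in Sobolev spaces. *Journal of Approximation Theory*, 182:18–28, 2014.

Hans G. Feichtinger and Karlheinz Gröchenig. Iterative reconstruction of multivariate band-limited functions from irregular sampling values. *SIAM Journal on Mathematical Analysis*, 23:244–261, 1992.

Karlheinz Gröchenig. Reconstruction algorithms in irregular sampling. *Mathematics of Computation*, 59:181–194, 1992.

Karlheinz Gröchenig. Sampling, Marcinkiewicz–Zygmund inequalities, approximation, and quadrature rules. *Journal of Approximation Theory*, 257, 2020. arXiv:1909.07752.

Philippe Jaming and Eugenia Malinnikova. An uncertainty principle and sampling inequalities in Besov spaces. arXiv:1503.08590, 2015.

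Philippe Jaming and Felipe Negreira. A sampling theorem for functions in Besov spaces on spaces of homogeneous type. arXiv:1706.09792, 2017.

W. R. Madych and E. H. Potter. An estimate for multivariate interpolation. *Journal of Approximation Theory*, 43:132–139, 1985.

William McLean. *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press, 2000.

Francis J. Narcowich, Joseph D. Ward, and Holger Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation*, 74:743–763, 2005.

Francis J. Narcowich, Joseph D. Ward, and Holger Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constructive Approximation*, 24:175–186, 2006.

Anthony O'Hagan. Bayes–Hermite quadrature. *Journal of Statistical Planning and Inference*, 29:245–260, 1991.

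Isaac Pesenson. Poincaré-type inequalities and reconstruction of Paley–Wiener functions on manifolds. *Journal of Geometric Analysis*, 14:101–121, 2004.

Michel Plancherel and George Pólya. Fonctions entières et intégrales de Fourier multiples (seconde partie). *Commentarii Mathematici Helvetici*, 10:110–163, 1937.

Vyacheslav S. Rychkov. On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains. *Journal of the London Mathematical Society*, 60:237–257, 1999.

Daniel Sanz-Alonso. Non-asymptotic analysis of Matérn regression: The roles of target and kernel lengthscales. arXiv:2608.22553, 2026.

Arno Solin and Simo Särkkä. Hilbert space methods for reduced-rank Gaussian process regression. *Statistics and Computing*, 30:419–446, 2020.

Elias M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

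Wenjia Wang and Bing-Yi Jing. Gaussian process regression: Optimality, robustness, and relationship with kernel ridge regression. *Journal of Machine Learning Research*, 23, 2022. arXiv:2104.09778.

Holger Wendland and Christian Rieger. Approximate interpolation with applications to selecting smoothing parameters. *Numerische Mathematik*, 101, 2005.

Huanyan Zhu and Cheng Li. Scalable Bayesian quadrature via operator-adapted features. arXiv:2610.38212, 2026.

## A PROOF OF THEOREM 1

### A.1 ERROR DECOMPOSITION

By (2) and Assumption 3,
$$
\mathbb E_\epsilon\big(I(f)-\widehat I_m(f)\big)^2\le\big(I(f)-\beta^\top f(X)\big)^2+\sigma_\epsilon^2|\beta|^2. \tag{4}
$$

For a real function $u=\sum_ju_j\phi_j\in L^2(D_L)$ and $t\in\mathbb R$, put $[u]_t^2=\sum_j\langle\omega_j\rangle^{2t}u_j^2$. Let $\mathcal G$ be the span of the $m$ retained features, with norm $\|g\|_{\mathcal G}^2=\sum_jg_j^2/w_j$. For $a>0$, the ratio $(a+|\omega|^2)/\langle\omega\rangle^2$ lies between $\min\{1,a\}$ and $\max\{1,a\}$. Taking $a=2\nu/\ell^2$ in (1) gives
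$$
B_\ell^{-1}[g]_\tau\lesssim\|g\|_{\mathcal G}\lesssim A_\ell[g]_\tau,\qquad g\in\mathcal G. \tag{5}
$$

### A.2 PRELIMINARY BOUNDS

Let $T:\Omega\to X$ send each point to its nearest design point, with ties going to the smallest index.

**Lemma 1 (Nearest-neighbor estimate)** *Let $t>d/2$. There is $C=C(\Omega,t)$ such that every $u\in H^t(\Omega)$ satisfies*
$$
\|u\circ T-u\|_{L^2(\Omega)}\le\tfrac12\|u\|_{L^2(\Omega)}+Ch^t\|u\|_{H^t(\Omega)}. \tag{6}
$$
*Consequently,*
$$
\|u\|_{L^2(\Omega)}\lesssim h^{d/2}|u(X)|+h^t\|u\|_{H^t(\Omega)}, \tag{7}
$$
$$
h^{d/2}|u(X)|\lesssim\|u\|_{L^2(\Omega)}+h^t\|u\|_{H^t(\Omega)}. \tag{8}
$$

**Lemma 2 (Sine series and Sobolev norms)** *Let $t\ge0$.*

*(a) If $[u]_t<\infty$, then $\|u\|_{H^t(\Omega)}\lesssim[u]_t$.*

*(b) Every $f\in H^t(\Omega)$ is the restriction of some $F\in L^2(D_L)$ with $[F]_t\lesssim\|f\|_{H^t(\Omega)}$.*

The lemmas are proved in Sections A.4 and A.5.

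### A.3 PROOF OF THEOREM 1 FROM THE LEMMAS

**A least-squares inequality.** Put $K=h^{d/2}+\lambda^{-1/2}B_\ell h^\tau$. For any $y\in\mathbb R^n$, let $g_y$ minimize
$$
J(g)=|g(X)-y|^2+\lambda\|g\|_{\mathcal G}^2
$$
over $\mathcal G$. Its coefficient vector is $(\lambda W^{-1}+\Phi^\top\Phi)^{-1}\Phi^\top y$, so $I(g_y)=\beta^\top y$.

Take any $g\in\mathcal G$ and put $u=g-g_y$. Expanding the quadratic $J$ about its minimizer gives
$$
|u(X)|^2+\lambda\|u\|_{\mathcal G}^2=J(g)-J(g_y)\le J(g).
$$
By (7) with $t=\tau$, Lemma 2(a), and (5),
$$
\|u\|_{L^2(\Omega)}\lesssim h^{d/2}|u(X)|+h^\tau B_\ell\|u\|_{\mathcal G}\le K\,J(g)^{1/2}.
$$
Since $|I(u)|\le\|p\|_{L^2(\Omega)}\|u\|_{L^2(\Omega)}$, a second use of (5) gives
$$
|I(g)-\beta^\top y|\lesssim K\big(|g(X)-y|+\lambda^{1/2}A_\ell[g]_\tau\big)\qquad\text{for all }g\in\mathcal G,\ y\in\mathbb R^n. \tag{9}
$$

**Variance.** Taking $g=0$ and $y=\beta$ in (9) gives $|\beta|\lesssim K$.

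**Bias.** Let $\|f\|_{H^s(\Omega)}\le1$. Take $F$ from Lemma 2(b), so that $[F]_s\lesssim1$, and set
$$
g=\sum_{\langle\omega_j\rangle\le r}F_j\phi_j.
$$
Every index in this sum has $|j|\le2Lr/\pi\le b$, so $g\in\mathcal G$. Comparing coefficients term by term,
$$
[g]_\tau\lesssim r^{(\tau-s)_+},\qquad[F-g]_0\lesssim r^{-s},\qquad[F-g]_s\lesssim1.
$$
By Lemma 2(a), $\|f-g\|_{L^2(\Omega)}\lesssim r^{-s}$ and $\|f-g\|_{H^s(\Omega)}\lesssim1$. Hence $|I(f)-I(g)|\lesssim r^{-s}$, and (8) with $t=s$ gives $|f(X)-g(X)|\lesssim h^{-d/2}(r^{-s}+h^s)$. Taking $y=f(X)$ in (9), we obtain
$$
|I(f)-\beta^\top f(X)|\lesssim r^{-s}+Kh^{-d/2}(h^s+r^{-s})+K\lambda^{1/2}A_\ell\,r^{(\tau-s)_+}.
$$
Here $Kh^{-d/2}=1+\lambda^{-1/2}B_\ell h^\nu\ge1$, so the second term dominates the first. Also $K\lambda^{1/2}=h^\tau B_\ell+h^{d/2}\lambda^{1/2}$. Substituting the bias and variance bounds in (4) proves (3). ∎

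### A.4 PROOF OF LEMMA 1

Both lemmas use two elementary facts. First, the identities of Plancherel and Parseval hold for functions with values in the Hilbert space $H^t$, as one sees by applying them to each coordinate in an orthonormal basis. Second, write $e_\xi(z)=e^{i\xi\cdot z}$. For a fixed $\zeta\in C_c^\infty(\mathbb R^d)$ and any $t\in\mathbb R$,
$$
\|\zeta e_\xi\|_{H^t}=\|\langle\cdot+\xi\rangle^t\,\widehat\zeta\|_{L^2}\le C(\zeta,t)\langle\xi\rangle^t, \tag{10}
$$
by Peetre's inequality $\langle\eta+\xi\rangle^t\le2^{|t|/2}\langle\eta\rangle^{|t|}\langle\xi\rangle^t$.

**First inequality.** Fix $\zeta\in C_c^\infty(\mathbb R^d)$ equal to $1$ on the closed unit ball, and let
$$
M(\xi)=\|\zeta\,(e_\xi-1)\|_{H^t}.
$$
As $\xi\to0$, the function $\zeta(e_\xi-1)$ and each of its derivatives tend to zero uniformly, with support in a fixed compact set. Hence $M(\xi)\to0$. Also $M(\xi)\lesssim\langle\xi\rangle^t$ by (10). So for each $\delta>0$ there is $C_\delta$ such that
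$$
M(\xi)\le\delta+C_\delta|\xi|^t\qquad\text{for all }\xi\in\mathbb R^d.
$$

For a Schwartz function $U$ and $x\in\mathbb R^d$, define
$$
V_x(z)=\zeta(z)\,\big[U(x+hz)-U(x)\big].
$$
If $x\in\Omega$, then $z=(T(x)-x)/h$ lies in the closed unit ball, and $V_x(z)=U(T(x))-U(x)$. The $H^t$-valued map $x\mapsto V_x$ has Fourier transform $\xi\mapsto\widehat U(\xi)\,\zeta\,(e_{h\xi}-1)$. The Sobolev embedding in $z$, followed by Plancherel's identity in $x$, therefore gives
$$
\|U\circ T-U\|_{L^2(\Omega)}^2\le C_0^2\int_{\mathbb R^d}\|V_x\|_{H^t}^2\,\mathrm dx=C_0^2\int_{\mathbb R^d}|\widehat U(\xi)|^2M(h\xi)^2\,\mathrm d\xi,
$$
where $C_0=C_0(d,t)$. By the bound on $M$,
$$
\|U\circ T-U\|_{L^2(\Omega)}\le C_0\,\delta\,\|U\|_{L^2(\mathbb R^d)}+C_0C_\delta\,h^t\|U\|_{H^t}.
$$
Convergence in $H^t$ implies uniform convergence, so this extends by density to all $U\in H^t$. Take $U=Eu$, and choose $\delta$ so that $C_0\delta\,\|E\|_{L^2(\Omega)\to L^2(\mathbb R^d)}\le\frac12$. Since $E$ is also bounded at order $t$, this proves (6).

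**Second and third inequalities.** The cell $T^{-1}(x_i)$ lies within distance $h$ of $x_i$, and it contains every point of $\Omega$ at distance less than $q$ from $x_i$. By the cone property and $h/\rho\le q\le\operatorname{diam}\Omega$, its volume is $\asymp h^d$. Thus $\|u\circ T\|_{L^2(\Omega)}\asymp h^{d/2}|u(X)|$. By (6) and the triangle inequality,
$$
\tfrac12\|u\|_{L^2(\Omega)}-Ch^t\|u\|_{H^t(\Omega)}\le\|u\circ T\|_{L^2(\Omega)}\le\tfrac32\|u\|_{L^2(\Omega)}+Ch^t\|u\|_{H^t(\Omega)}.
$$
The left inequality gives (7), and the right one gives (8). ∎

### A.5 PROOF OF LEMMA 2

Let $Q=[-\frac14,\frac14]^d$. Fix a real $\zeta\in C_c^\infty(\Omega+2Q)$ equal to $1$ on $\Omega+Q$, and average its translates over $Q$:
$$
\chi=2^d\int_Q\zeta(\cdot-x)\,\mathrm dx.
$$
Then $\chi=1$ on $\Omega$, and $\chi$ is supported in $\Omega+3Q\subset D_L$.

Let $u=\sum_ju_j\phi_j$ be a finite sum, viewed as a function on $\mathbb R^d$. Expanding the sines gives $u=\sum_kc_ke_{\omega_k}$ with $\omega_k=\pi k/(2L)$. Each $j$ contributes the $2^d$ indices $k=(\pm j_1,\dots,\pm j_d)$, and for these $|c_k|^2=(4L)^{-d}u_j^2$. The $e_{\omega_k}$ are orthogonal on $D_{2L}=(-2L,2L)^d\supset Q$, with squared norm $(4L)^d$. For every real $t$, Jensen's inequality, translation invariance of the $H^t$ norm, Parseval's identity, and (10) give
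$$
\begin{aligned}
\|\chi u\|_{H^t}^2&\le2^d\int_Q\|\zeta\,u(x+\cdot)\|_{H^t}^2\,\mathrm dx
\le2^d\int_{D_{2L}}\Big\|\sum_kc_ke^{i\omega_k\cdot x}\,\zeta e_{\omega_k}\Big\|_{H^t}^2\mathrm dx\\
&=2^d(4L)^d\sum_k|c_k|^2\|\zeta e_{\omega_k}\|_{H^t}^2\lesssim[u]_t^2 .
\end{aligned} \tag{11}
$$
The constant does not depend on $L$.

**Part (a).** Since $\chi u$ extends $u|_\Omega$, inequality (11) is the claim for finite sums. In general, it shows that the partial sums of $u$ are Cauchy in $H^t(\Omega)$. They converge to $u$ in $L^2(\Omega)$, so the bound passes to the limit.

**Part (b).** Take $F=\chi Ef$, which equals $f$ on $\Omega$ and is supported in $D_L$. For every finite sum $u$, inequality (11) at order $-t$ gives
$$
\Big|\sum_jF_ju_j\Big|=\Big|\int_{\mathbb R^d}(Ef)\,\chi u\,\mathrm dx\Big|\le\|Ef\|_{H^t}\|\chi u\|_{H^{-t}}\lesssim\|f\|_{H^t(\Omega)}\,[u]_{-t}.
$$
Choose $u_j=\langle\omega_j\rangle^{2t}F_j$ for $|j|\le N$ and $u_j=0$ otherwise. Then $\big(\sum_{|j|\le N}\langle\omega_j\rangle^{2t}F_j^2\big)^{1/2}\lesssim\|f\|_{H^t(\Omega)}$, and letting $N\to\infty$ proves the claim. ∎

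## B PROOF OF COROLLARY 1

With $\ell$ fixed and $\lambda\asymp h^{2\nu}$, inequality (3) becomes
$$
\mathcal R_n\lesssim\big(h^\tau r^{(\tau-s)_+}+h^s+r^{-s}\big)^2+\sigma_\epsilon^2h^d.
$$
Take $r=\min\{b/L,1/h\}$. Then $h^\tau r^{(\tau-s)_+}\le h^{\min\{s,\tau\}}$ and $r^{-s}\le h^s+L^sm^{-s/d}$. Also $h^s\lesssim h^{\min\{s,\tau\}}$, because $h\le\operatorname{diam}\Omega$. Finally, the $n$ cells in Section A.4 partition $\Omega$ and each has volume $\asymp h^d$. Hence $h\asymp n^{-1/d}$, which gives the stated bound. ∎
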